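# A Two-Player Bargaining Theorem for Bounded Inductive Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Oesterheld, Demski and Conitzer proposed a rationality criterion under which an agent tests hypotheses that promise rewards. In games, their criterion yields a folk theorem. We give a refinement that yields a bargaining solution. Our hypotheses are policies paired with constant promises, and we require that bolder promises be checked on shorter time scales. The criterion concerns only one agent's realized choices, estimates and rewards. A deterministic algorithm satisfies it in every environment.

We then let two such agents play a finite irreducible stochastic game in which they observe the state and their own rewards and can choose lotteries over actions. Suppose that both consider all finite-state policies and that they have no time scale in common. Then their average payoffs converge almost surely to an explicit Pareto-efficient, individually rational point, subject to a nondegeneracy condition if that point is an end of the individually rational frontier. The limit depends only on the game and on how the agents assign time scales to promises. This holds even if the agents can predict each other perfectly. Suitable time scales select any interior point of that frontier and, in particular, force cooperation in an iterated Prisoner's Dilemma. The theorem fails for identical time scales and for three players.

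## 1 Introduction

Oesterheld, Demski and Conitzer [12] introduced boundedly rational inductive agents (BRIAs) in part as a foundation for game theory. A BRIA estimates its rewards, avoids overestimating them, and may keep rejecting a hypothesis that promises more only if tests discredit it. The criterion needs neither counterfactual rewards nor private randomness. It therefore makes sense for agents who can predict one another.

However, it says little about what such agents will do. Their folk theorem shows that two BRIAs can approach any strictly individually rational outcome. Cooperation is possible, and so is wasting nearly all the gains from it. One would like to know whether a standard of individual rationality of this kind can determine both that the gains are realized and how they are divided.

This paper shows that it can, for two players. We consider hypotheses that promise a constant average reward for following a policy (Section 2). After describing the obstacles (Section 3), we define *layered BRIAs* (Section 4). A layered BRIA divides the possible promises into finitely many ranges. Each range has a time scale on which the agent must keep its estimates honest and its refutations up to date, and higher ranges have shorter time scales. Such agents can be computed deterministically (Section 5). They learn to act optimally in finite communicating Markov decision processes, provided that they consider all stationary policies (Section 6).

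Our main result is in Section 7. Take two layered BRIAs that consider all finite-state policies and share no time scale, and let them play a finite irreducible stochastic game with observed state. Apart from degenerate boundary cases, their payoffs converge to the point of the individually rational Pareto frontier at which the order of their time scales reverses. They need not know the game, see each other's actions, or run similar algorithms. We also show that the assumptions of distinct time scales and of two players cannot be dropped.

Section 8 discusses related work. The main text gives the ideas of the proofs, and Appendix A gives the details.

## 2 Setting

In each round $t=1,2,\dots$, an agent sees a decision problem, which is a finite or countable set of options. It chooses an option and states an *estimate* $e_t\in[0,1]$. It then receives a reward $r_t\in[0,1]$ and possibly other observations. The environment is arbitrary. In particular, it may depend on the agent's program and past choices.

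A *policy* $\pi$ maps the agent's observations so far to an available option. The agent *follows* $\pi$ in a round if it chooses that option. A *hypothesis* is a pair $(\pi,u)$ with $u\in[0,1]$ rational. It promises that following $\pi$ yields $u$ per round on average. The agent *rejects* $(\pi,u)$ at time $t$ if $e_t<u$. The *record* of $(\pi,u)$ on a set $S$ of rounds in which $\pi$ is followed is $\sum_{s\in S}(r_s-u)$. Rationality will be relative to a countable class $\mathbb H$ of hypotheses.

These notions come from [12], with one substantial difference. There, promises may vary from round to round, which suits myopic choice. Our promises are constant, so a hypothesis cannot claim the gain from an action and then stay silent while the costs arrive. Our agents are thus far-sighted, and the cooperation we obtain rests on reciprocity. We make no claim about one-shot games.

Throughout, an *interval* is a set of consecutive rounds. A *run* of a set of rounds is a maximal interval contained in it.

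## 3 Sabotaged tests and the advantage of being slow

In the proof of the folk theorem in [12], each player is punished in the rounds in which it tests a hypothesis. Tests can be rare, so this costs little, and every ambitious hypothesis appears to fail.

A natural response is to require tests that are long and regularly repeated. Suppose that player 1's tests are much longer than the gaps between player 2's tests. When player 1 tests a policy that makes a take-it-or-leave-it offer, player 2 has time to discover the offer and accept it. But this gives all gains from cooperation to the slower player.

For a compromise, each player must be the slower one when it asks for less than its share. We achieve this by making the time scale depend on the promise. The price is that slow tests can no longer be left undisturbed, because an agent must remain open to better offers while it runs them. The main work of the paper is to show that these interruptions cannot spoil the relevant tests, even if the players coordinate them.

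## 4 The rationality criterion

### 4.1 Preliminary definitions

**Definition 1.** A *ladder* consists of *thresholds* $0<c_1<\dots<c_{m-1}<1$ and *exponents* $1>\theta_1>\dots>\theta_m>0$. Put $c_m=1$. The *rungs* are $R_1=[0,c_1]$ and $R_j=(c_{j-1},c_j]$ for $j\ge2$. The *patience* at level $u\in R_j$ is $\theta(u)=\theta_j$.

Around time $t$, promises in $R_j$ are judged over roughly $t^{\theta_j}$ rounds. There is a single-agent reason for the order of the exponents. A high estimate excuses the agent from testing lower promises. It should therefore be checked at least as quickly as those promises would have been.

### 4.2 The layered criterion

**Definition 2.** An agent is a *layered BRIA* for $\mathbb H$ and a given ladder if, for every $\eta>0$ and every $(\pi,u)\in\mathbb H$, the following hold for all sufficiently large $t$ and all $j$.

**(C1) No local overestimation.** For every interval $I\subseteq[t/2,t]$ with $|I|\ge t^{\theta_j+\eta}$,
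$$\sum_{s\in I:\ e_s\in R_j}(e_s-r_s)\le\eta|I|.$$

**(C2) Steadiness.** If $e_t\in R_j$, then $t$ lies in an interval of at least $t^{\theta_j-\eta}$ rounds in which all estimates belong to $R_j\cup\dots\cup R_m$.

**(C3) Recent refutation.** If $u\in R_j$ and $(\pi,u)$ is rejected at time $t$, then there is an interval $J\subseteq[t-t^{\theta_j+\eta},t)$ such that the agent follows $\pi$ in all rounds $s\in J$ with $e_s\le c_j$, and
$$\sum_{s\in J:\ e_s\le c_j}(r_s-u)\le-t^{\theta_j-\eta}.$$

We call $J$ a *refutation* of $(\pi,u)$. In random environments, we require the criterion to hold almost surely.

Conditions (C1) and (C3) are local versions of the two requirements of [12]. A test may be interrupted in rounds where the estimate lies on a higher rung. By (C1), these rounds must deliver what is expected of them on average. By (C2), they cannot be scattered too finely.

**Proposition 1.** *A layered BRIA for $\mathbb H$ is a BRIA covering $\mathbb H$ in the sense of [12, Definition 7].*

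## 5 Computing layered BRIAs

**Theorem 2.** *For every ladder and every countable $\mathbb H$, there is a deterministic agent that is a layered BRIA in every environment. If the ladder is rational and $\mathbb H$ is a computably enumerable class of computable hypotheses, then the agent is computable. It runs at most one policy per round.*

The construction adapts the auction of [12]. Each rung holds its own auction on its own time scale. The highest promise wins, and a hypothesis that breaks its promise is barred for a while. The agent follows the winner of the highest rung that has one.

## 6 Lower bounds on average rewards

Let $\mathcal G_t$ be the $\sigma$-field of everything up to and including the choices and estimates of round $t$, but excluding its outcome. A set $S$ of rounds is *predictable* if $\{t\in S\}\in\mathcal G_t$ for all $t$.

**Definition 3.** Let $f_t$ be uniformly bounded and $\mathcal G_{t+1}$-measurable, and let $S$ be predictable. We write *$f\succeq0$ on $S$* if there are uniformly bounded, $\mathcal G_t$-measurable $\varphi_t$ such that
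$$\mathbb E[f_t+\varphi_{t+1}-\varphi_t\mid\mathcal G_t]\ge0\qquad\text{whenever }t\in S.$$

Thus $f$ is nonnegative in expectation, up to a bounded start-up cost on each run of $S$. The property passes to predictable subsets of $S$.

**Theorem 3.** *Consider a layered BRIA for $\mathbb H$, and let $(\pi,u)\in\mathbb H$. Suppose that $r-u\succeq0$ on the rounds in which $\pi$ is followed. Then almost surely $e_t\ge u$ for all large $t$, and $\liminf_T\frac1T\sum_{t\le T}r_t\ge u$.*

The reason is that neither noise nor start-up costs can add up to the deficit that (C3) demands.

For example, consider a finite communicating Markov decision process with observed state and optimal average reward $\rho$. The optimality equation [14, Chs. 8–9] gives a deterministic stationary policy $\pi$ with $r-\rho\succeq0$ whenever $\pi$ is followed. Hence a layered BRIA attains $\rho$ if $\mathbb H$ contains all such policies with all rational promises.

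## 7 Layered BRIAs as a foundation for bargaining

**Games.** A *game* has a finite set of states and a finite action set for each of two players. Each state and action pair determines a finitely supported distribution of the next state and of rational rewards $(r_1,r_2)\in[0,1]^2$. We assume that the game is *irreducible*: every pair of pure stationary strategies induces an irreducible Markov chain. Repeated games are the case of one state.

A player's options are the lotteries over its actions with rational probabilities. We need these only to secure and enforce minimax values. Given $\mathcal G_t$, the two actions are drawn independently from the chosen lotteries, and the outcome is drawn according to the game.

Each player observes at least the state and its own reward. It may also know the other's program, internal state and current option. Only the draws just described must be unpredictable.

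We call a hypothesis class *rich* if it contains $(\pi,u)$ for every rational $u\in[0,1]$ and every policy $\pi$ computed by a finite automaton that reads the states and the player's own rewards. A single computably enumerable class is rich for all games.

Let $Y$ be the *feasible set*, the convex hull of the average payoff vectors of the pure stationary strategy pairs. Let $v_i$ be player $i$'s minimax value in mixed strategies. Let $P$ be the set of Pareto-efficient points $x\in Y$ with $x\ge v$. This set is a nonempty polygonal arc, possibly a single point. We order it by increasing $x_1$, and hence by decreasing $x_2$.

**The bargaining point.** Two ladders, with patience functions $\theta^1$ and $\theta^2$, are *separated* if they have no exponent in common. In that case
$$\Delta(x)=\theta^1(x_1)-\theta^2(x_2)$$
is nonincreasing along $P$ and never zero.

**Definition 4.** The *bargaining point* $x^*$ is the unique point of $P$ such that $\Delta>0$ at all earlier points and $\Delta<0$ at all later points.

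We call the game *nondegenerate* for the ladders if, for each $i$, the maximum of $y_i$ over $Y$ is attained at only one point and is not a threshold of player $i$.

**Theorem 4 (Bargaining theorem).** *Let two layered BRIAs with rich hypothesis classes and separated ladders play an irreducible game. Suppose that $x^*$ is not an endpoint of $P$, or that the game is nondegenerate. Then almost surely*
$$\frac1T\sum_{t=1}^T(r_{1,t},r_{2,t})\longrightarrow x^*.$$

To see the idea, take $x\in P$ before $x^*$. Each player has a policy that plays its part in achieving $x$ and temporarily punishes the other if its own rewards fall short. Since $\Delta(x)>0$, a test of player 1's policy is much longer than the time scale on which player 2 judges promises near $x_2$.

Suppose that player 2 tests its policy during player 1's test. Both players may interrupt, but each must earn more than its share of $x$ while doing so. A player who interrupts alone cannot earn more, because of the other's policy. They cannot both earn more by interrupting together, because $x$ is efficient. So interruptions are rare, and player 2's test succeeds.

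Player 2 must therefore obtain about $x_2$, and it can do so only by letting player 1 obtain about $x_1$. Hence player 1's test succeeds too. The same argument with the roles exchanged applies after $x^*$, and the two guarantees meet at $x^*$.

For $\xi\in(0,1)$, the *uniform ladder* with $m$ rungs and offset $\xi$ has $c_j=j/m$ and $\theta_j=(m-j+\xi)/m$. Uniform ladders with the same $m$ and different offsets are separated.

**Corollary 5.** *Consider two layered BRIAs with rich hypothesis classes in an irreducible game.*

1. *For every $x\in P$ other than the endpoints, there are two ladders with two rungs each that force convergence to $x$.*
2. *For uniform ladders with $m$ rungs and different offsets, the bargaining point is nearly egalitarian:*
$$\min(x_1^*,x_2^*)\ \ge\ \max_{y\in Y,\ y\ge v}\min(y_1,y_2)-\frac1m.$$
3. *Consider the iterated Prisoner's Dilemma with payoffs $(\frac34,\frac34)$ for mutual cooperation, $(\frac14,\frac14)$ for mutual defection, and $(1,0)$ or $(0,1)$ otherwise. With the ladders of part 2 and $m$ divisible by 4, the players almost surely cooperate with limit frequency 1.*

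**Limits of the theorem.** Some difference between the players is needed under any criterion that a deterministic agent can meet. Consider a game with two actions that pays both players 1 if their actions differ and 0 otherwise. Two deterministic copies that see only their rewards always choose the same lottery, so they earn at most $1/2$ in expectation. With identical ladders, the whole folk theorem can return.

**Proposition 6.** *Consider a repeated game in which both players have the same ladder. Suppose that $v_1=v_2$ or that the ladder has one rung. For any countable hypothesis classes and any $y\in Y$ with $y_i>v_i$ for both $i$, there is a joint play in which both players are layered BRIAs and the average payoffs converge to $y$ almost surely.*

With three players, two can spoil the tests of the third at no cost to themselves.

**Proposition 7.** *There is a three-player repeated game in which $(\frac23,\frac23,\frac23)$ is feasible and the following holds. For any countable hypothesis classes and any three one-rung ladders with distinct exponents, there is a joint play in which all players are layered BRIAs and all average payoffs converge to 0.*

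## 8 Related work

**Rationality criteria and games.** Estimates, promises and the auction are due to [12], as is the idea of sabotaging tests that we use in Propositions 6 and 7. The classical result with the form of Theorem 4 is that vanishing internal regret leads to the set of correlated equilibria [5]. That set need not be a single point or contain an efficient one. Long trials of policies in reactive environments go back at least to de Farias and Megiddo [3], and guarantees on every interval appear in the theory of adaptive regret [6].

**Learning rules that select efficient outcomes.** Closest in its conclusion is the work of Jindani [9]. He gives a stochastic learning rule that selects efficient subgame-perfect equilibria of repeated games, with the Kalai–Smorodinsky and maxmin solutions as special cases. Arieli and Babichenko [1] obtain approximate efficiency in generic two-player games from a randomized testing procedure. Other rules select welfare-maximizing pure equilibria [13] or action profiles [11], or form an equilibrium among learning algorithms [2].

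These results analyze prescribed rules. Theorem 4 covers every pair of agents that satisfy a single-agent criterion with separated ladders. It gives an exact almost sure limit, allows state dynamics, and needs no independent experimentation. Unlike [9] and [2], it does not assert that the strategies form an equilibrium.

**Patience and leadership.** It is known that the slower or more patient party can act as a leader. See Evans and Thomas [4] for reputation in repeated games and Zrnic et al. [16] for learning. The one-rung case of our theorem is an instance of this idea. What is new is that one pair of agents can lead each other at different payoff levels, which forces a compromise. The policies in our proof are review strategies in the style of Radner [15].

**Bargaining theory.** The bargaining point is a discrete version of a proposal of Hicks [7]. He compared how long each side of a wage dispute would hold out rather than accept given terms. Theorem 4 derives such a crossing point from a learning criterion. For the egalitarian solution, see Kalai [10].

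## 9 Conclusion

For two players with separated time scales, a local and far-sighted version of bounded inductive rationality determines the outcome of a game, apart from degenerate cases. Our results are asymptotic, and we have given no convergence rates.

Two further questions stand out. First, which ladder should a designer choose? Greater patience improves the agent's share but slows its response to change. Second, is there a criterion for deterministic, mutually predictable agents that yields a bargaining solution for three or more players?

## A Proofs

### A.1 Two lemmas about intervals

**Lemma 8.** *Suppose that $f\succeq0$ on $S$. There is a constant $C$ such that almost surely, for all large $t$ and all intervals $I\subseteq[1,t]$,*
$$\sum_{s\in S\cap I}f_s\ \ge\ -C\cdot\#\{\text{runs of }S\cap I\}-\sqrt{|I|}\,\log t.$$

*Proof.* Put $Z_s=f_s+\varphi_{s+1}-\varphi_s$. The variables $\mathbf 1[s\in S](Z_s-\mathbb E[Z_s\mid\mathcal G_s])$ are bounded martingale differences. By the Azuma–Hoeffding inequality, their sum over a fixed $I$ is below $-\sqrt{|I|}\log t$ with probability at most $\exp(-c\log^2t)$, for a constant $c>0$.

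There are at most $t^2$ intervals. By the Borel–Cantelli lemma, almost surely $\sum_{s\in S\cap I}Z_s\ge-\sqrt{|I|}\log t$ for all large $t$ and all $I$. Finally, the terms $\varphi_{s+1}-\varphi_s$ telescope on each run. ∎

Call $\eta>0$ *small* if $10\eta$ is less than the distance between any two distinct numbers among $0$, $1$ and the exponents of the ladders under consideration.

**Lemma 9.** *Consider a layered BRIA, a small $\eta$, and the set $N=\{s:e_s>c_j\}$ for some $j$. For large $t$ and every interval $I\subseteq[t/2,t]$, both $I\cap N$ and $I\setminus N$ have $O(1+|I|t^{-9\eta})$ runs.*

*Proof.* By (C2), every run of $N$ that meets $I$ has length at least $(t/2)^{\theta_m-\eta}\ge t^{9\eta}/2$. ∎

### A.2 Proof of Proposition 1

The definition in [12] has two requirements. The first is that $\limsup_T\frac1T\sum_{t\le T}(e_t-r_t)\le0$. Fix a small $\eta$ and apply (C1) to every rung on $(\lfloor T/2\rfloor,T]$, then on $(\lfloor T/4\rfloor,\lfloor T/2\rfloor]$, and so on. This gives $\sum_{t\le T}(e_t-r_t)\le m\eta T+O(1)$. Now let $\eta\to0$.

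The second requirement concerns a hypothesis $(\pi,u)$ that is rejected infinitely often. There must be a set of rounds in which $\pi$ is followed and on which the cumulative record tends to $-\infty$ along the rejection times. Take the rounds in which $\pi$ is followed and $r_s<u$. By (C3), the record on these rounds up to a large rejection time $t$ is at most $-t^{\theta(u)-\eta}$. ∎

This test set is chosen in hindsight, which the definition permits. Below we use only the first requirement.

### A.3 Proof of Theorem 2

*1. The construction.* Epoch $n$ is the interval $[2^n,2^{n+1})$. In epoch $n$, put $L_j=2^{\lfloor n\theta_j\rfloor}$, and let $M$ be the least power of two with $M\ge n^2$. Divide the epoch into *$j$-blocks* of length $L_j$ and *$j$-cycles* of length $ML_j$. For large $n$, the cycles tile the epoch and every $(j+1)$-cycle lies within one $j$-block. In earlier epochs the agent acts arbitrarily.

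At the start of a $j$-cycle, those of the first $n$ hypotheses whose promises lie in $R_j$ become *eligible*. At the start of a $j$-block, rung $j$ nominates an eligible hypothesis with the highest promise, if there is one. The nomination lasts for the block.

In each round, the highest rung with a nominee is *in control*. The agent follows that nominee's policy and states its promise as the estimate. If there is no nominee, it takes the first available option and estimates 0.

At the end of a $j$-block, consider the nominee's record on the rounds of the block in which rung $j$ was in control. If it is below $-L_j/n$, the nominee *fails* and is ineligible for the rest of the cycle.

*2. No local overestimation.* A $j$-cycle contains at most $n$ failures, each contributing at most $L_j$ to the sum in (C1). Every other block contributes at most $L_j/n$. Rounds with estimate 0 contribute nothing positive. A full cycle therefore contributes at most
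$$nL_j+ML_j/n\le\frac2n\,ML_j.$$
An interval $I$ as in (C1) consists of full cycles and at most two partial ones. The latter have length at most $t^{\theta_j+o(1)}=o(|I|)$. This proves (C1).

*3. Steadiness.* For $j=1$ the condition is trivial. If $e_t\in R_j$ with $j\ge2$, then rung $j$ has a nominee throughout the current $j$-block. All estimates in that block lie on rung $j$ or higher.

*4. Recent refutation.* Suppose that $(\pi,u)$ is among the first $n$ hypotheses, that $u\in R_j$, and that $e_t<u$. If the hypothesis had been eligible at the start of the current $j$-block, we would have $e_t\ge u$. So it failed in an earlier block $J$ of the current cycle.

The rounds of $J$ with $e_s\le c_j$ are exactly those in which rung $j$ was in control. For large $t$ we have $ML_j\le t^{\theta_j+\eta}$ and $L_j/n\ge t^{\theta_j-\eta}$. Hence $J$ is a refutation.

The claims about computation are immediate from the construction. ∎

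### A.4 Proof of Theorem 3

Let $u\in R_j$ and fix a small $\eta$. Suppose that $(\pi,u)$ is rejected at a large time $t$, with refutation $J$. Apply Lemma 8 to the predictable set of rounds in which $\pi$ is followed and $e_s\le c_j$. By Lemma 9, the record in (C3) is at least
$$-O(t^{\theta_j-8\eta})-t^{(\theta_j+\eta)/2}\log t.$$
For large $t$ this exceeds $-t^{\theta_j-\eta}$, a contradiction. So $e_t\ge u$ for all large $t$. The bound on the rewards follows from Proposition 1. ∎

### A.5 Review policies

We use two standard facts about irreducible games. Here $z$ and $z'$ are the current and next states.

**(S1)** If $\lambda\in\mathbb R^2$ and $\lambda\cdot y\le b$ for all $y\in Y$, then there is a function $\psi$ on states such that $\mathbb E[\lambda\cdot r+\psi(z')-\psi(z)]\le b$ for every state and action pair. This is the average-reward optimality equation [14, Sect. 8.4].

**(S2)** For each $i$, there are a function $\psi_i$ and two stationary mixed strategies with the following properties [8]. Player $i$'s *securing* strategy ensures $\mathbb E[r_i+\psi_i(z')-\psi_i(z)]\ge v_i$ in every state against every action. The other player's *punishing* strategy ensures the reverse inequality.

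For any $\delta>0$, we can approximate these strategies by strategies with rational probabilities, at a loss of $\delta$ in the inequalities. We call the approximations *$\delta$-accurate*.

If both players use exact securing strategies, their average payoff vector lies in $Y$ and is at least $v$. So $P$ is nonempty. Since $Y$ is a polygon, every $x\in P$ maximizes $\lambda\cdot y$ over $Y$ for some $\lambda$ with $\lambda_1,\lambda_2>0$. Given $x$, we fix such a $\lambda$ and write
$$g_i=r_i-x_i,\qquad \kappa=x_2-v_2.$$
By (S1),
$$-\lambda\cdot g\succeq0\quad\text{on all rounds.}\tag{1}$$

**Lemma 10.** *For every $x\in P$ and $\varepsilon>0$, there are finite-state policies $\pi_1,\pi_2$, each reading only the states and its own player's rewards, such that:*

*(a) $g_2+\varepsilon\succeq0$ on the rounds in which both policies are followed;*

*(b) for $i=1,2$, we have $\varepsilon-g_{3-i}\succeq0$ on the rounds in which $\pi_i$ is followed;*

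*(c) $\varepsilon+\kappa g_1-g_2\succeq0$ on the rounds in which $\pi_1$ is followed.*

*Proof.* Fix $\delta>0$. Constants in $O(\cdot)$ depend only on the game, $x$ and $\lambda$.

Write $x$ as a convex combination of the payoffs of pure stationary strategy pairs. A *segment* consists of $D$ rounds in which these pairs are played in turn, for durations proportional to their weights up to rounding. By irreducibility, the expected sum of $g_i$ over a segment is $O(1)$ from any initial state. Choose $D$ so that this expected sum is at least $-\delta D/2$.

Divide time into *periods* of $K$ rounds, where $K\ge1/\delta$ is a large multiple of $D$. In each period, $\pi_i$ plays its part of successive segments until the sum of $g_i$ within the period first falls below $-\delta K$. It then uses a $\delta$-accurate punishing strategy for the rest of the period. This is a finite-state policy.

Suppose that both policies are followed for a whole period. By the maximal form of the Azuma–Hoeffding inequality, applied to the segments, the probability that anyone starts punishing is at most $\delta$ when $K$ is large. Hence $\mathbb E\sum g_2\ge-O(\delta K)$, where the sum is over the period.

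Now suppose that $\pi_1$ is followed for a whole period, while player 2 acts arbitrarily. Let $\tau\le K$ be the number of rounds before punishment starts. Then $\sum_{s\le\tau}g_{1,s}\ge-\delta K-1$. By (S1) and optional stopping, $\mathbb E\sum_{s\le\tau}g_{2,s}\le O(\delta K)$. Applying (S2) to the remaining rounds gives
$$\mathbb E\sum g_2\le O(\delta K)-\kappa\,\mathbb E[K-\tau].$$
Since $g_1\ge-1$, we also have
$$\mathbb E\sum g_1\ge-O(\delta K)-\mathbb E[K-\tau].$$
As $\kappa\ge0$, it follows that $\mathbb E\sum g_2\le O(\delta K)$ and $\mathbb E\sum(\kappa g_1-g_2)\ge-O(\delta K)$. The first bound also holds with the players exchanged, since $x_1\ge v_1$.

Choose $\delta$ small compared with $\varepsilon$. Then each expression $f$ in (a)–(c) has nonnegative expected sum over a period, from any initial state, when the relevant policies are followed.

It remains to give the potentials. Let $\varphi_t=0$ in the first round of a period. In other rounds, let $\varphi_t$ be the least possible expected sum of $f$ over the rest of the period, given the states and rewards so far, when the relevant policies are followed from $t$ on. These variables are bounded, and backward induction gives the inequality in Definition 3. ∎

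### A.6 The more patient player obtains its demand

**Lemma 11.** *Let two layered BRIAs with rich classes and separated ladders play an irreducible game. Let $x\in P$ satisfy $x_2>v_2$ and $\Delta(x)>0$, and suppose that $x_i$ is not a threshold of player $i$ for either $i$. Then almost surely $\liminf_te_{1,t}\ge x_1$.*

*Proof.* We may assume $x_1>0$. Put $\theta=\theta^1(x_1)$ and $\sigma=\theta^2(x_2)$, so that $\theta>\sigma$. Let $N_i$ be the set of rounds in which player $i$'s estimate lies on a higher rung than $x_i$. Since $x_i$ is not a threshold, there is $\gamma>0$ such that $e_{i,s}\ge x_i+\gamma$ for all $s\in N_i$ and both $i$.

Fix a rational $u_1<x_1$ on the rung of $x_1$. Let $\varepsilon>0$ be sufficiently small in terms of $u_1$, $x$, $\lambda$, the game and the ladders. Take $\pi_1,\pi_2$ from Lemma 10 and a rational
$$u_2\in[x_2-2\sqrt\varepsilon,\ x_2-\sqrt\varepsilon].$$
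Then $u_2$ lies on the rung of $x_2$. Fix a small $\eta<\varepsilon$. Let $F_i$ be the set of rounds outside $N_i$ in which player $i$ follows $\pi_i$. The sets $N_i$ and $F_i$ are predictable.

We work on the probability-one event on which both players satisfy the criterion and the finitely many instances of Lemma 8 used below hold. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $t$. The time from which our bounds hold may depend on $\varepsilon$ and on the sample path.

It suffices to show that $(\pi_1,u_1)$ is rejected only finitely often. Suppose that it is rejected at a large time $t$, and let $J\subseteq[t/2,t]$ be a refutation. Within $J$, the set $F_1$ is the complement of $N_1$.

Cut $J$ into *windows* of length $\lceil t^{\sigma+2\eta}\rceil$ and a shorter remainder. Call a round $s\in N_1$ *slow* if $\theta^1(e_{1,s})>\sigma$. Call a window *clean* if it contains no slow round. We first show that every clean window $W$ contributes positively to the record of $(\pi_1,u_1)$.

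Call an interval $I\subseteq W$ *long* if $|I|\ge t^{\sigma-\eta}/2$. For such an $I$, write
$$\mu(S)=\frac{|S\cap I|}{|I|},\qquad \bar g_i(S)=\frac1{|I|}\sum_{s\in S\cap I}g_{i,s}.$$
If $S\cap I$ has $O(1+|I|t^{-9\eta})$ runs, then the error in Lemma 8 is at most $\varepsilon|I|$ for large $t$. By Lemma 9, this covers every set below.

On $N_1\cap W$, player 1's estimates have patience below $\sigma-10\eta$, because $W$ is clean and the ladders are separated. On $N_2$, the same holds for player 2's estimates, because its exponents decrease. So (C1) applies to all these rungs on every long $I$. Summing over the rungs gives
$$\bar g_i(N_i)\ge\gamma\,\mu(N_i)-O(\varepsilon),\qquad i=1,2.\tag{2}$$

*Step 1: Player 2 obtains almost $x_2$ in $W$.* Let $W'$ be $W$ without its first $\lceil t^{\sigma+\eta}\rceil$ rounds. Suppose that player 2 rejects $(\pi_2,u_2)$ at some $s\in W'$. The refutation $I$ then lies in $W$. It is long, because its record is at most $-s^{\sigma-\eta}$. Within $I$, each $F_i$ is the complement of $N_i$.

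By Lemma 10(b), both $\bar g_1(N_1\cap F_2)$ and $\bar g_2(N_2\cap F_1)$ are at most $2\varepsilon$. Subtracting from (2) gives
$$\bar g_i(N_1\cap N_2)\ge\gamma\,\mu(N_i)-O(\varepsilon),\qquad i=1,2.$$
On the other hand, (1) gives $\lambda\cdot\bar g(N_1\cap N_2)\le\varepsilon$. Since $\lambda_1,\lambda_2>0$, we conclude that
$$\mu(N_1)+\mu(N_2)=O(\varepsilon).$$
Lemma 10(a) now yields $\bar g_2(F_2)\ge-O(\varepsilon)$. The record of the refutation, divided by $|I|$, is therefore
$$(x_2-u_2)\mu(F_2)+\bar g_2(F_2)\ \ge\ \sqrt\varepsilon\,(1-O(\varepsilon))-O(\varepsilon)\ >\ 0.$$
This contradicts (C3).

Hence $e_{2,s}\ge u_2$ throughout $W'$. All these estimates have patience at most $\sigma$, so (C1) applies to their rungs on $W'$. Moreover, $W\setminus W'$ is a vanishing fraction of $W$. Taking $I=W$ from now on, we obtain
$$\bar g_2(F_1)+\bar g_2(N_1)\ge-O(\sqrt\varepsilon).\tag{3}$$

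*Step 2: Player 1's record in $W$ is positive.* By (1) and (2),
$$\bar g_2(N_1)\le-\frac{\lambda_1}{\lambda_2}\gamma\,\mu(N_1)+O(\varepsilon).$$
By Lemma 10(b), $\bar g_2(F_1)\le2\varepsilon$. Together with (3), these bounds give
$$\mu(N_1)=O(\sqrt\varepsilon)\qquad\text{and}\qquad\bar g_2(F_1)\ge-O(\sqrt\varepsilon).$$
Lemma 10(c) gives $\kappa\,\bar g_1(F_1)\ge\bar g_2(F_1)-2\varepsilon$. Since $\kappa>0$, it follows that $\bar g_1(F_1)\ge-O(\sqrt\varepsilon)$. The contribution of $W$ to the record, divided by $|W|$, is thus
$$(x_1-u_1)\mu(F_1)+\bar g_1(F_1)\ \ge\ (x_1-u_1)-O(\sqrt\varepsilon)\ >\ 0.$$

*Step 3: The other windows lose too little.* Windows contained in $N_1$ contribute nothing to the record. Any other window that is not clean contains both a slow round and a round outside $N_1$. It therefore contains an endpoint of the run of $N_1$ through that slow round. By (C2), this run has length at least $t^{\sigma+9\eta}/2$.

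Since $|J|\le t^{\theta+\eta}$, the interval $J$ meets $O(1+t^{\theta-\sigma-8\eta})$ runs of that length. The windows in question, together with the remainder, therefore have total length
$$O\big(t^{\sigma+2\eta}+t^{\theta-6\eta}\big)=O\big(t^{\theta-6\eta}\big).$$
So the record on $J$ is at least $-O(t^{\theta-6\eta})$. For large $t$, this contradicts the bound $-t^{\theta-\eta}$ in (C3). ∎

### A.7 Proof of Theorem 4

Let $y$ be any limit point of the average payoff vectors. We show that almost surely every such $y$ equals $x^*$.

The polygon $Y$ is defined by finitely many linear inequalities, so (S1) and Lemma 8 give $y\in Y$. Theorem 3, applied to $\delta$-accurate securing strategies with $\delta\to0$, gives $y\ge v$.

Suppose that $x^*$ is not the first point of $P$. Every earlier point $x$ has $\Delta(x)>0$ and $x_2>x_2^*\ge v_2$. All but finitely many of these points avoid the thresholds. Apply Lemma 11 and Proposition 1 along a sequence of such points tending to $x^*$. This gives $y_1\ge x_1^*$. Symmetrically, $y_2\ge x_2^*$ if $x^*$ is not the last point of $P$. If $x^*$ is not an endpoint, then $y\ge x^*$, and efficiency gives $y=x^*$.

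Now let $x^*$ be an endpoint and let the game be nondegenerate. We claim that for some $i$,
$$y_i=x_i^*=\max\{y_i':y'\in Y,\ y'\ge v\}.\tag{4}$$

- If $P$ has more than one point, this follows from the bounds just proved.
- If $P=\{x^*\}$ and $x_i^*=v_i$ for some $i$, it follows from $y\ge v$.
- If $P=\{x^*\}$ and $x_i^*>v_i$ for both $i$, then by convexity $x^*$ maximizes both coordinates over $Y$. By nondegeneracy, neither coordinate is a threshold of its player. Lemma 11, applied to the player who is more patient at $x^*$, gives (4).

Let $j$ be the other player. Efficiency gives $y_j\le x_j^*$. Suppose that $y_j<x_j^*$. Then $x_j^*>v_j$. It follows that $x^*$ maximizes coordinate $i$ over all of $Y$, since otherwise a small step toward a better point would contradict (4). But then $y$ is a second maximizer, contrary to nondegeneracy. Hence $y=x^*$. ∎

### A.8 Proof of Corollary 5

For part 1, give player $i$ the single threshold $x_i$. Choose four distinct exponents so that both lower rungs are more patient than both upper rungs. Then $\Delta>0$ before $x$ and $\Delta<0$ after it, and Theorem 4 applies.

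For part 2, note that a lower rung of either ladder is more patient than a higher rung of the other. Hence $x_1<x_2-1/m$ implies $\Delta(x)>0$. Let $y\in P$ come after $x^*$. All points $x$ after $x^*$ satisfy $x_1\ge x_2-1/m$, and by continuity so does $x^*$. Since $x_2^*\ge y_2$, we get $\min(x_1^*,x_2^*)\ge y_2-1/m$. The case of $y$ before $x^*$ is symmetric. Finally, every feasible $y\ge v$ lies weakly below a point of $P$.

For part 3, the number $\frac34$ is a threshold of both ladders. As in part 1, $x^*=(\frac34,\frac34)$, which is not an endpoint of $P$. So the average sum of the two rewards tends to $\frac32$. Every outcome other than mutual cooperation has sum at most 1. ∎

### A.9 Proof of Proposition 6

Let $k$ be the least index with $c_k>\max(v_1,v_2)$. Under our assumptions, every number in $(v_i,1]$ lies on rung $k$ or higher. Choose $\delta>0$ with $v_i+2\delta<\min(y_i,c_k)$ for both $i$.

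Use the blocks and cycles of A.3. For each $j\ge k$, call the first $2n$ blocks of every $j$-cycle *test blocks*. Assign one to each of the first $n$ hypotheses of each player.

In a round that lies in some test block, take the largest $j$ for which it does. Both players estimate $c_j$. The owner of the assigned hypothesis follows its policy, and the other player punishes $\delta$-accurately.

In all other rounds, player $i$ estimates $y_i$. Actions follow a fixed sequence whose expected payoffs on every interval $I$ sum to $|I|y+O(1)$. Such a sequence exists because $y$ is a convex combination of the payoffs of finitely many action pairs.

Test blocks fill a fraction $O(1/n)$ of each cycle. Together with Lemma 8, this gives (C1) and convergence to $y$. If a player's estimate lies on rung $j$, then by nesting its estimates lie on rung $j$ or higher throughout the current $j$-block. This gives (C2).

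Finally, player $i$ rejects only promises $u>v_i+2\delta$. Let $u\in R_j$, and consider the last completed $j$-block assigned to the hypothesis. It lies within the last two cycles. Its rounds with estimate at most $c_j$ form a fraction $1-O(1/n)$ of the block. In these rounds, the policy is followed and the expected reward is at most $u-\delta$. By Lemma 8, the record is eventually at most $-\delta/2$ times the length of the block. This gives (C3). ∎

### A.10 Proof of Proposition 7

Each player names another player or nobody. Two players who name each other receive 1, and everyone else receives 0. Rotating through the three pairs yields $(\frac23,\frac23,\frac23)$.

Number the players by decreasing exponent, and use the blocks and cycles of A.3 for these three exponents. The first $n$ blocks of each $i$-cycle are test blocks, one for each of player $i$'s first $n$ hypotheses.

In a round that lies in some test block, take the smallest $i$ for which it does. Player $i$ follows the assigned policy, and the other two name each other. In all other rounds, nobody names anyone. Player $p$ estimates 1 if the round lies in a test block of some $i\le p$, and 0 otherwise.

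Player $p$ overestimates only within its own test blocks, which fill at most a fraction $1/n$ of each $p$-cycle. This gives (C1), and (C2) is trivial for one rung.

Suppose that player $p$ rejects $(\pi,u)$ at a large time. Then its estimate is 0 and $u>0$. By nesting, the current $p$-cycle lies outside all test blocks of slower players. The test blocks of that cycle are already complete. In the one assigned to $(\pi,u)$, player $p$ followed $\pi$ and received 0 throughout, for a record of $-uL_p$. This gives (C3).

Rewards are paid only in test blocks, which have density zero. So all average payoffs tend to 0. ∎
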